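\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\ve{\varepsilon}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\h{\hfill\triangle}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\begin{document}
\begin{center}
{\bf CHOOSING THE BALL IN THE GENERALIZED SYLVESTER PROBLEMS:\\
EXISTENCE AND UNIQUENESS WITHOUT REFLEXIVITY}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract:} Every nonreflexive Banach space has an equivalent
norm in which some three points have no smallest enclosing ball. We study the
opposite question: can the norm be chosen so that smallest balls always exist?
We prove that in every separable Banach space, after an arbitrarily small change
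of the unit ball, every compact set has exactly one smallest enclosing ball, and
all minimizing sequences converge to its center. In the same norm, any finitely
many weakly compact sets have a smallest intersecting ball. Nonsymmetric balls
and countably many prescribed convex constraints are allowed. For bounded sets
we find obstructions that no renorming removes. A separable space containing
$c_0$ has no equivalent norm in which every bounded set has exactly one smallest
enclosing ball. In the space $c_0(\omega_1,\ell_1)$, every equivalent norm
leaves some bounded set with no smallest enclosing ball at all.

\medskip
\noindent{\bf Key words.} smallest enclosing ball problem, smallest intersecting
ball problem, Chebyshev center, renorming, well-posedness}

\section{Introduction and Problem Formulation}

Let $X$ be a real Banach space. By a \emph{body} we mean a closed bounded convex
set $F\subset X$ with $0\in\operatorname{int}F$. Its Minkowski function is
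\[
\rho_F(x)=\inf\{t\ge0: x\in tF\},
\]
and the sets $x+rF$, $r\ge0$, are the \emph{balls} generated by $F$. The
symmetric bodies are exactly the unit balls of the equivalent norms on $X$.

Fix a nonempty constraint set $\Omega\subset X$. The \emph{smallest enclosing
ball problem} for a nonempty bounded set $Q$ is
\begin{equation}\label{SEB}
\mbox{minimize } C_F(x;Q)=\sup_{\omega\in Q}\rho_F(\omega-x)
\ \mbox{ subject to } x\in\Omega .
\end{equation}
Several target sets are handled by taking their union. When $\Omega=X$, a
solution is called a (Chebyshev) \emph{center} of $Q$. The \emph{smallest
intersecting ball problem} for nonempty targets $\Omega_1,\ldots,\Omega_n$ is
\begin{equation}\label{SIB}
\mbox{minimize } r\ge0\ \mbox{ subject to } x\in\Omega,\quad
(x+rF)\cap\Omega_i\ne\emptyset\ \ (i=1,\ldots,n).
\end{equation}

Mordukhovich, Nam and Villalobos \cite{mnv} treated these extensions of
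Sylvester's problem with the body $F$ as part of the data. Their existence
theorems hold for every $F$, but assume compactness of the constraint or
reflexivity of $X$. Their uniqueness theorems concern the Euclidean ball. This
suggests a question: \emph{if $X$ is not reflexive, can existence and uniqueness
be recovered by a suitable choice of $F$?}

It is well understood how to choose $F$ badly. Garkavi \cite{gar} found a
three-point set with no center. Konyagin \cite{kon} produced such a set in a
renorming of every nonreflexive space, and Vesel\'y \cite{ves01} showed that
these renormings are dense. The positive results use special structure. All
bounded sets have centers in spaces that are norm-one complemented in their
biduals \cite{gar}, and in spaces of continuous functions with values in a
uniformly convex space \cite{amir}. Finite sets and stability under sums are
studied in \cite{ves97}. In \cite{ves02} there is a space of the form $c_0(E)$
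in whose natural norm all compact sets, but not all bounded sets, have centers.
See \cite{at} for a survey. We know of no earlier result giving, on an arbitrary
separable space, a norm in which even all three-point sets have centers. Nor do
we know an earlier example of a space in which existence fails for every
equivalent norm.

In this paper we prove the following.
\begin{itemize}
\item[{\bf (a)}] In a separable Banach space, every body can be approximated by
a body for which (\ref{SEB}) is well posed for \emph{all} compact sets $Q$
(Theorem \ref{main}) and (\ref{SIB}) is solvable for \emph{all} weakly compact
targets (Theorem \ref{intersect}). The constraint may be any member of a
prescribed countable family of closed convex sets.
\item[{\bf (b)}] If every bounded subset of $X$ has exactly one center and $X$
contains $c_0$, then $X$ contains $\ell_\infty$ (Theorem \ref{unique}). A space
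with an unconditional basis can be renormed to have unique centers for all
bounded sets if and only if it does not contain $c_0$ (Corollary \ref{uncond}).
\item[{\bf (c)}] For every equivalent norm on $c_0(\omega_1,\ell_1)$, some
bounded set has no center (Theorem \ref{nonexist}).
\end{itemize}
Thus in a separable nonreflexive space the bad norms of Konyagin and Vesel\'y
and the good norms of (a) are both dense, and (b) shows that ``compact'' cannot
be replaced by ``bounded'' in (a).

Section 2 constructs the new body and treats the enclosing problem. Section 3
deals with the intersecting problem, and Section 4 with bounded targets.
Throughout, $d(x;E)$ is the distance from $x$ to $E$, and ``contains'' means
``contains an isomorphic copy of''.

\section{The Smallest Enclosing Ball Problem: Compact Targets}

We build a body for which a point far from a suitable finite-dimensional
subspace can be moved strictly closer to all points of a compact set at once.
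This forces minimizing sequences to be relatively compact. The standing
assumptions of this section are as follows.

\medskip
\emph{$X$ is a separable Banach space; $F\subset X$ is a body; $\ve>0$; and
$\mathcal S=\{S_1,S_2,\ldots\}$ is a countable family of nonempty closed convex
subsets of $X$, listed with repetitions if necessary.}

\medskip
We use $\|x\|=\max\{\rho_F(x),\rho_F(-x)\}$ as the norm of $X$. Then
$\rho_F\le\|\cdot\|\le\beta\rho_F$ for some $\beta\ge1$. Fix
$\kappa\in(0,1/2]$ with $3\kappa\beta\le\ve$, and fix a dense sequence
$(a_k)_{k\ge1}$ in $X$.

The first lemma is a uniform variant, for convex sets, of the principle of local
reflexivity \cite{lr}.

\begin{Lemma}\label{local}
Let $S\subset X$ be nonempty and convex, let
$\phi_1,\ldots,\phi_s:X\to[0,\infty)$ be continuous convex functions that are
bounded on $S$, and let $\delta>0$. There exist a finite set $D\subset S$ and a
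closed subspace $Y$ of finite codimension such that for every $x\in S$ some
$x'\in D$ satisfies
\[
\phi_i(x')\le\inf_{y\in Y}\phi_i(x+y)+\delta\quad\mbox{for }i=1,\ldots,s .
\]
\end{Lemma}
{\bf Proof: } Let $L$ bound all $\phi_i$ on $S$. Let $\Gamma$ be the finite set
of vectors $t\in\R^s$ whose entries are positive integer multiples of $\delta$
not exceeding $L+\delta$. Consider the convex subsets of $X^s$
\[
U_t=\{(x_1,\ldots,x_s):\phi_i(x_i)<t_i\mbox{ for all }i\},\qquad
\Delta=\{(x,\ldots,x):x\in S\}.
\]
If $U_t$ meets $\Delta$, choose $x_t\in S$ with $\phi_i(x_t)<t_i$ for all $i$.
If $U_t$ is nonempty and misses $\Delta$, then, since $U_t$ is open, there is
$f_t=(f_{t,1},\ldots,f_{t,s})\in(X^*)^s$ with $f_t(u)<f_t(v)$ for all
$u\in U_t$ and $v\in\Delta$. Let $D$ consist of the chosen points, and let $Y$
be the intersection of the kernels of the chosen functionals $f_{t,i}$.

Given $x\in S$, let $t_i$ be the least multiple of $\delta$ that is strictly
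larger than $\inf_{y\in Y}\phi_i(x+y)$. Then $t\in\Gamma$, and there are
$y_i\in Y$ with $u=(x+y_1,\ldots,x+y_s)\in U_t$. If $U_t$ missed $\Delta$, we
would have $f_t(u)=f_t(x,\ldots,x)$, contrary to the choice of $f_t$. Hence
$x'=x_t$ is defined, and it has the required property. $\h$

\medskip
Given finite-dimensional subspaces $E_1\subset E_2\subset\cdots$ and closed
subspaces $Y_1\supset Y_2\supset\cdots$ of finite codimension, put
\[
p_0=\rho_F,\qquad p_m=d(\cdot\,;E_m)\ \ (m\ge1),\qquad
p_{m,n}(x)=\inf_{y\in Y_n}p_m(x+y)\ \ (0\le m<n).
\]
These functions are nonnegative, sublinear and bounded above by the norm, so
they are $1$-Lipschitz. Moreover, $p_{m,n}\le p_m$, and $p_{m,n}$ is invariant
under translations by $Y_n$.

\begin{Proposition}\label{spaces}
The subspaces can be chosen so that the following hold.\\[1ex]
{\bf (i)} $a_1,\ldots,a_N\in E_N$ for every $N\ge1$.\\[1ex]
{\bf (ii)} $p_{m,n}(x)\to p_m(x)$ as $n\to\infty$, for all $m\ge0$ and
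$x\in X$.\\[1ex]
{\bf (iii)} If $l\le N$, $x\in S_l$ and $\|x\|\le N$, then there is
$x'\in S_l\cap E_{N+1}$ with $\|x'\|\le N$, $d(x-x';Y_N)\le\kappa^{2N}$, and
\[
p_m(a_k-x')\le p_{m,N+1}(a_k-x)+\kappa^{2N}
\quad\mbox{for }0\le m\le N,\ 1\le k\le N .
\]
\end{Proposition}
{\bf Proof: } Start with $E_1=\operatorname{span}\{a_1\}$ and $Y_1=X$. Suppose
that the subspaces have been chosen up to index $N$, and put
$\delta=\kappa^{2N}/3$. Since $X/Y_N$ is finite dimensional, there are finitely
many points $b_i$ such that each $x$ with $\|x\|\le N$ satisfies
$d(x-b_i;Y_N)\le\delta$ for some $i$. For each $l\le N$ for which
$\{x\in S_l:\|x\|\le N\}$ is nonempty, apply Lemma \ref{local} to this set and
to the functions
\[
d(\cdot-b_i;Y_N)\quad\mbox{and}\quad p_m(a_k-\cdot)\qquad
(0\le m\le N,\ 1\le k\le N).
\]
This gives a finite set $D_l$ and a subspace $Z_l$. For the same $m$ and $k$,
the Hahn--Banach theorem gives $f_{m,k}\in X^*$ with $f_{m,k}\le p_m$ and
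$f_{m,k}(a_k)=p_m(a_k)$. Let $E_{N+1}$ be spanned by $E_N$, $a_{N+1}$ and the
sets $D_l$. Let $Y_{N+1}$ be the intersection of $Y_N$, the subspaces $Z_l$ and
the kernels of the $f_{m,k}$.

Property (i) is clear. For $n>\max\{m,k\}$ we have $p_{m,n}(a_k)=p_m(a_k)$, so
(ii) follows from density and the Lipschitz property. For (iii), take the point
$x'\in D_l$ given by the lemma. The displayed inequality holds because
$Y_{N+1}\subset Z_l$. If $d(x-b_i;Y_N)\le\delta$, then
$d(x'-b_i;Y_N)\le2\delta$, and so $d(x-x';Y_N)\le3\delta$. $\h$

\medskip
Distances to an increasing sequence of finite-dimensional subspaces are the
ingredients of Kadec's classical renorming; see \cite[Chapter II]{dgz}. Here we
combine them along chains of indices, with a weight that depends on the position
in the chain and not on the index:
\begin{equation}\label{q}
q(x)=\sup\Big\{\sum_{j=0}^\infty\kappa^j\,p_{n_j,n_{j+1}}(x):\
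0=n_0<n_1<n_2<\cdots\Big\}.
\end{equation}
For each $n$, choose a Euclidean norm on $X/Y_n$ not exceeding the quotient
norm, and denote by $|\cdot|_n$ the corresponding seminorm on $X$. Define
\begin{equation}\label{G}
h(x)=\Big(\sum_{n=1}^\infty\kappa^{4n}|x|_n^2\Big)^{1/2},\qquad
G=\{x\in X:q(x)+h(x)\le1\}.
\end{equation}
Recall that $G$ is \emph{strictly convex} if every open segment between two
distinct points of $G$ lies in $\operatorname{int}G$.

\begin{Proposition}\label{body}
The set $G$ is a strictly convex body with $\rho_G=q+h$ and
$G\subset F\subset(1+\ve)G$. It is symmetric if $F$ is symmetric.
\end{Proposition}
{\bf Proof: } The function $q$ is sublinear, and it is even if $\rho_F$ is.
Letting $n_1\to\infty$ in (\ref{q}) gives $q\ge\rho_F$. We also have
$q\le\rho_F+2\kappa\|\cdot\|$ and
\begin{equation}\label{hbound}
h(x)\le\sum_{n=1}^\infty\kappa^{2n}d(x;Y_n)\le\kappa\|x\| .
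\end{equation}
Thus $\rho_F\le q+h\le(1+\ve)\rho_F$, which proves everything except strict
convexity.

If $h(x)=0$, then $p_{0,n}(x)=0$ for all $n$, and so $x=0$. Hence $h$ is an
inner product norm. Suppose that $x,y\in G$, $0<t<1$ and
$\rho_G(tx+(1-t)y)=1$. Then $\rho_G(x)=\rho_G(y)=1$ and
$h(tx+(1-t)y)=th(x)+(1-t)h(y)$. So $y$ is a positive multiple of $x$, and
therefore $y=x$. $\h$

\medskip
The next proposition is the key property of $G$.

\begin{Proposition}\label{key}
Let $Q\subset X$ be nonempty and compact, let $\Omega\in\mathcal S$, and let
$R,\tau>0$. There exist a finite-dimensional subspace $E$ and a number $\eta>0$
with the following property. For every $x\in\Omega$ with $\|x\|\le R$ and
$d(x;E)\ge\tau$, there is $x'\in\Omega$ such that
\begin{equation}\label{gain}
\rho_G(\omega-x')\le\rho_G(\omega-x)-\eta\quad\mbox{for all }\omega\in Q .
\end{equation}
\end{Proposition}
{\bf Proof: } Write $\Omega=S_l$. By compactness, the numbers
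$\delta_N=\max_{\omega\in Q}\min_{k\le N}\|\omega-a_k\|$ tend to zero. Choose
$N\ge\max\{l,R\}$ so large that
\[
8\delta_N\le\kappa\tau\qquad\mbox{and}\qquad
\eta:=\tfrac12\kappa^{N+1}\tau-(N+3)\kappa^{2N}>0 ,
\]
and put $E=E_{N+1}$. Given $x$, take $x'$ from Proposition \ref{spaces}(iii).
Fix $\omega\in Q$ and write $u=\omega-x$, $u'=\omega-x'$. We have
\begin{align}
p_{m,n}(u')&\le p_{m,n}(u)+\kappa^{2N}&&(m<n\le N),\label{e1}\\
p_m(u')&\le p_{m,N+1}(u)+\kappa^{2N}+2\delta_N&&(m\le N),\label{e2}\\
p_m(u')&\le\delta_N&&(m>N),\label{e3}\\
p_{N+1}(u)&\ge\tau-\delta_N.\label{e4}
\end{align}
Indeed, (\ref{e1}) holds because $u'-u$ is within $\kappa^{2N}$ of
$Y_N\subset Y_n$. For the other three, choose $k\le N$ with
$\|\omega-a_k\|\le\delta_N$. Then (\ref{e2}) follows from Proposition
\ref{spaces}(iii), while (\ref{e3}) and (\ref{e4}) follow from $a_k,x'\in E$
and $d(x;E)\ge\tau$.

Take any chain $0=n_0<n_1<\cdots$, and let $s$ be the index with
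$n_s\le N<n_{s+1}$. Then $s\le N$. Put
\[
\sigma=\sum_{j<s}\kappa^jp_{n_j,n_{j+1}}(u)+\kappa^sp_{n_s,N+1}(u).
\]
Using (\ref{e1}) for $j<s$, (\ref{e2}) for $j=s$ and (\ref{e3}) for $j>s$, we
get
\[
\sum_{j=0}^\infty\kappa^jp_{n_j,n_{j+1}}(u')
\le\sigma+2\kappa^{2N}+3\kappa^s\delta_N .
\]
To estimate $q(u)$ from below, use a chain that begins with
$n_0,\ldots,n_s,N+1,M$, and let $M\to\infty$. Proposition \ref{spaces}(ii) and
(\ref{e4}) give
\[
q(u)\ge\sigma+\kappa^{s+1}(\tau-\delta_N).
\]
Consequently,
\[
q(u)-\sum_{j=0}^\infty\kappa^jp_{n_j,n_{j+1}}(u')
\ge\kappa^s(\kappa\tau-4\delta_N)-2\kappa^{2N}
\ge\tfrac12\kappa^{N+1}\tau-2\kappa^{2N}.
\]
The last bound does not depend on the chain, so it is also a lower bound for
$q(u)-q(u')$. Finally, (\ref{hbound}) yields
\[
h(u')-h(u)\le h(x-x')\le\kappa^{2N}\sum_{n\le N}\kappa^{2n}
+2N\sum_{n>N}\kappa^{2n}\le(N+1)\kappa^{2N}.
\]
These two estimates give (\ref{gain}). $\h$

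\medskip
Let us call a continuous function $J:X\to[0,\infty)$ a \emph{cost over $Q$} if
$J(x)\to\infty$ as $\|x\|\to\infty$, and if $J(x')\le J(x)-\eta$ whenever
$\eta>0$ and (\ref{gain}) holds.

\begin{Proposition}\label{cost}
Let $J$ be a cost over a nonempty compact set, and let $\Omega\in\mathcal S$.
Then every minimizing sequence of $J$ on $\Omega$ has a subsequence that
converges in norm to a minimizer.
\end{Proposition}
{\bf Proof: } A minimizing sequence $(x_k)$ is bounded, say by $R$. Given
$\tau>0$, take $E$ and $\eta$ from Proposition \ref{key}. As soon as
$J(x_k)<\inf_\Omega J+\eta$, we must have $d(x_k;E)<\tau$. Since $E$ is finite
dimensional and $\tau$ is arbitrary, $(x_k)$ is totally bounded. It remains to
use that $\Omega$ is complete and $J$ is continuous. $\h$

\begin{Theorem}\label{main}
Let $X$ be a separable Banach space, $F\subset X$ a body, $\ve>0$, and
$\mathcal S$ a countable family of nonempty closed convex subsets of $X$. There
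is a strictly convex body $G$ with $G\subset F\subset(1+\ve)G$, symmetric if $F$
is symmetric, such that the following hold for every $\Omega\in\mathcal S$ and
every nonempty compact set $Q\subset X$.\\[1ex]
{\bf (i)} Problem (\ref{SEB}) for the body $G$ has exactly one solution.\\[1ex]
{\bf (ii)} Every minimizing sequence converges in norm to this solution.\\[1ex]
{\bf (iii)} The solution depends continuously on $Q$ in the Hausdorff metric.
\end{Theorem}
{\bf Proof: } Take $G$ from (\ref{G}) and recall Proposition \ref{body}. The
function $C_G(\cdot\,;Q)$ is a cost over $Q$, so a solution exists by
Proposition \ref{cost}. Let $r$ be the optimal value. If $r=0$, then $Q$ is a
singleton and its point is the only solution. Suppose that $r>0$ and that
$x\ne y$ are solutions, and let $z=(x+y)/2\in\Omega$. For each $\omega\in Q$,
the distinct points $\omega-x$ and $\omega-y$ lie in $rG$, so
$\rho_G(\omega-z)<r$. Since $Q$ is compact, $C_G(z;Q)<r$, a contradiction. This
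proves (i).

Assertion (ii) follows from (i) and Proposition \ref{cost}. If $Q_k\to Q$ in the
Hausdorff metric, then $C_G(\cdot\,;Q_k)\to C_G(\cdot\,;Q)$ uniformly on $X$.
The solutions for $Q_k$ therefore form a minimizing sequence for $Q$, and (iii)
follows from (ii). $\h$

\begin{Remark}{\rm The averages $\frac1n\sum_i\rho_G(\omega_i-x)$ and the maxima
$\max_i(\rho_G(\omega_i-x)+c_i)$ with $c_i\ge0$ are costs over
$\{\omega_1,\ldots,\omega_n\}$. The former show that all Fermat--Torricelli
problems for $G$ are solvable. The latter show that, for $X\in\mathcal S$,
finitely many balls have a common point whenever they do so after every increase
of their radii. It follows that every continuous, coercive, nondecreasing
function of finitely many distances attains its minimum. In the terminology of
\cite{ves97}, every separable Banach space can be renormed to belong to the
class (GC).}
\end{Remark}

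The next two examples concern the countability of $\mathcal S$ and the
separability of $X$.

\begin{Example}\label{exjames}{\rm Let $G$ be any body in a nonreflexive space.
By James's theorem \cite{jam64w}, a closed bounded convex set on which every
continuous linear functional attains its supremum is weakly compact. Hence some
$f\in X^*$ has $\sup_Gf=1$ without attaining it. For $Q=\{0\}$ and
$\Omega=\{x:f(x)=-1\}$, problem (\ref{SEB}) has optimal value $1$ and no
solution. Thus no single body serves all closed convex constraints.}
\end{Example}

\begin{Example}{\rm For uncountable $\Gamma$, no equivalent norm on
$\ell_\infty(\Gamma)$ is strictly convex \cite{day}. The unit sphere of any such
norm contains a segment $[u-v,u+v]$ with $v\ne0$, and then both $0$ and $v$ are
centers of $\{u,-u\}$. So Theorem \ref{main} does not extend to all Banach
spaces.}
\end{Example}

\section{The Smallest Intersecting Ball Problem}

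The same body solves the intersecting problem. Here the standing assumptions are
the following.

\medskip
\emph{$X$ is a separable Banach space; $G$ is the body (\ref{G}); the constraint
$\Omega$ belongs to $\mathcal S$; and the targets $\Omega_1,\ldots,\Omega_n$ are
nonempty.}

\medskip
A set is \emph{boundedly weakly compact} if its intersection with every closed
ball is weakly compact. Weakly compact sets and finite-dimensional affine
subspaces have this property, and so do all weakly closed subsets of a reflexive
space.

\begin{Theorem}\label{intersect}
Suppose that the targets are boundedly weakly compact, and that at least one of
the sets $\Omega,\Omega_1,\ldots,\Omega_n$ is bounded. Then problem (\ref{SIB})
for the body $G$ has a solution. If the targets are compact, then the optimal
centers form a compact set, and every minimizing sequence of centers has a
subsequence converging to one of them.
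\end{Theorem}
{\bf Proof: } Let $r$ be the infimum in (\ref{SIB}). Choose $x_k\in\Omega$ and
$\omega_{k,i}\in\Omega_i$ with
\[
\rho_G(\omega_{k,i}-x_k)\le r+1/k\quad\mbox{for }i=1,\ldots,n .
\]
One of these $n+1$ sequences is bounded, and hence all of them are. By the
Eberlein--\v Smulian theorem we may assume that $\omega_{k,i}$ converges weakly
to some $\omega_i\in\Omega_i$ for every $i$.

Let $\delta>0$. Mazur's theorem in $X^n$ gives a finite convex combination
$(w_1,\ldots,w_n)$ of the tuples $(\omega_{k,1},\ldots,\omega_{k,n})$ with
$k>1/\delta$ such that $\rho_G(\omega_i-w_i)\le\delta$ for all $i$. The same
combination $x$ of the points $x_k$ belongs to $\Omega$ and satisfies
$\rho_G(\omega_i-x)\le r+2\delta$. Thus the optimal value of (\ref{SEB}) for
$Q=\{\omega_1,\ldots,\omega_n\}$ is at most $r$. By Theorem \ref{main}, there is
$\bar x\in\Omega$ with $Q\subset\bar x+rG$. This ball solves (\ref{SIB}).

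For compact targets, (\ref{SIB}) amounts to minimizing
$\max_i\min_{\omega\in\Omega_i}\rho_G(\omega-x)$ on $\Omega$. This function is a
cost over $\Omega_1\cup\cdots\cup\Omega_n$, so the remaining assertions follow
from Proposition \ref{cost}. $\h$

\medskip
Weak compactness cannot be replaced by boundedness, even for convex targets.

\begin{Example}{\rm Let $G$ be any body in a nonreflexive space, let $\Omega=X$,
and let $H$ be the closure of $G-G$. As in Example \ref{exjames}, choose
$f\in X^*$ such that $\sup_Hf=1$ is not attained. Take
\[
\Omega_1=\{0\},\qquad\Omega_2=\{x\in2H:f(x)=1\}.
\]
Some ball of radius $r$ meets both targets if and only if $r(G-G)$ meets
$\Omega_2$. This happens exactly when $r>1$, so (\ref{SIB}) has no solution.}
\end{Example}

\section{The Smallest Enclosing Ball Problem: Bounded Targets}

We now show that for bounded targets the answer depends on the isomorphic
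structure of the space. We first treat existence together with uniqueness, and
then existence alone. The standing assumptions are as follows.

\medskip
\emph{$X$ is a Banach space; $\|\cdot\|$ is an arbitrary equivalent norm on $X$,
with closed unit ball $B$; and (\ref{SEB}) is considered with $F=B$ and
$\Omega=X$.}

\medskip
A set and its closure have the same enclosing balls, so the targets constructed
below may be taken closed. We use the Diestel--Faires theorem
\cite[Theorem I.4.2]{du} in this form: if $\nu$ is a bounded finitely additive
map from the subsets of $\N$ into $X$ and $\|\nu(\{n\})\|\not\to0$, then $X$
contains $\ell_\infty$. The choice of vectors at the start of the next proof
comes from James's distortion argument \cite{jam64}.

\begin{Theorem}\label{unique}
Suppose that every nonempty bounded subset of $X$ has exactly one center. If $X$
contains $c_0$, then $X$ contains $\ell_\infty$.
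\end{Theorem}
{\bf Proof: } Let $(e_k)\subset X$ be equivalent to the unit vector basis of
$c_0$. Let $\lambda_j$ be the supremum of the norms of all finite sums
$\sum_{k\ge j}t_ke_k$ with $|t_k|\le1$. The numbers $\lambda_j$ decrease to a
positive limit. After rescaling and dropping finitely many vectors, we may
assume that the limit is $1$ and that $\lambda_1\le2$. Choose $k_1<k_2<\cdots$
and vectors
\[
u_n=\sum_{k_n<k<k_{n+1}}t_ke_k,\qquad|t_k|\le1,\qquad\|u_n\|>1-1/n .
\]
Put $\mu_n=\lambda_{k_n}$, $v_n=u_n/\mu_n$ and $y_n=e_{k_n}/2$. Then
$\mu_n\to1$, $\|v_n\|\le1$, $\|v_n\|\to1$ and $\inf_n\|y_n\|>0$. For every
finite sum $w=\sum_{i>j}s_iy_i$ with $|s_i|\le1$, the definition of the numbers
$\lambda_j$ gives
\begin{equation}\label{flat}
\|w\pm v_n\|\le\mu_j\ \mbox{ if }n>j,\qquad
\|w\pm v_n\|\le1\ \mbox{ if }n\le j .
\end{equation}
For the second inequality, note that $\mu_n(w\pm v_n)$ has coefficients in
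$[-1,1]$ and involves only indices $k\ge k_n$.

Consider the even convex function
\[
\psi(z)=\limsup_{n\to\infty}\max\{\|z+v_n\|,\|z-v_n\|\}.
\]
We claim that
\begin{equation}\label{psi}
\psi(z)\le1\quad\Longrightarrow\quad z=0 .
\end{equation}
Indeed, in this case $c_n=\max\{1,\|z+v_n\|,\|z-v_n\|\}\to1$. Let
$c=\sup_nc_n$. The set $\{\pm v_n/c_n:n\in\N\}$ lies in $B$ and has diameter
$2$, so $0$ is its center and the optimal radius is $1$. By convexity,
$\|(c_n/c)z\pm v_n\|\le c_n$ for all $n$. Hence $z/c$ is also a center, and
uniqueness gives $z=0$.

For $A\subset\N$, put
\[
x_j^A=\sum_{i\in A,\ i\le j}y_i,\qquad Q_A=\{x_n^A\pm v_n:n\in\N\}.
\]
By (\ref{flat}), $Q_A\subset x_j^A+\mu_jB$ for every $j$. The center $\nu(A)$ of
$Q_A$ therefore satisfies
\[
\|\nu(A)-x_n^A\pm v_n\|\le1\quad\mbox{for all }n .
\]
In particular, $\|\nu(A)\|\le1+\|y_1\|$. For $n>j$ we also have
$\|x_n^A-x_j^A\pm v_n\|\le\mu_j$. Averaging these two vectors and letting
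$n\to\infty$, we obtain
\begin{equation}\label{lim}
\psi\big(\tfrac12(\nu(A)-x_j^A)\big)\le\mu_j\quad\mbox{for all }j .
\end{equation}

Let $A$ and $A'$ be disjoint, and put $z=\nu(A\cup A')-\nu(A)-\nu(A')$. Since
$x_j^{A\cup A'}=x_j^A+x_j^{A'}$, the vector $z/6$ is an average of three vectors
at which $\psi\le\mu_j$, by (\ref{lim}). Letting $j\to\infty$ and using
(\ref{psi}) gives $z=0$. Similarly, (\ref{lim}) and (\ref{psi}) give
$\nu(\{n\})=y_n$. Thus $\nu$ is bounded and finitely additive, and
$\|\nu(\{n\})\|\not\to0$. The Diestel--Faires theorem completes the proof. $\h$

\begin{Corollary}\label{uncond}
{\bf (i)} A separable Banach space containing $c_0$ has no equivalent norm in
which every nonempty bounded set has exactly one center. This applies to $c_0$,
to $C[0,1]$, and to the space of compact operators on $\ell_2$.\\[1ex]
{\bf (ii)} A Banach space with an unconditional basis has such a norm if and
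only if it does not contain $c_0$.
\end{Corollary}
{\bf Proof: } A separable space does not contain $\ell_\infty$. This gives (i)
and the necessity in (ii). Conversely, a space with an unconditional basis that
does not contain $c_0$ is isomorphic to the dual of a separable space $Z$; see
\cite[Theorem 1.c.10 and Proposition 1.b.4]{lt}. The rest of the argument is
classical. Let $(z_k)$ be dense in the unit ball of $Z$, and put
\[
|x|^2=\|x\|_{Z^*}^2+\sum_{k=1}^\infty2^{-k}x(z_k)^2\qquad(x\in Z^*).
\]
This equivalent norm is weak$^*$ lower semicontinuous, so centers exist by
weak$^*$ compactness. If $x$ and $y$ are centers of $Q$ with optimal radius $r$,
then
\[
\Big|\omega-\frac{x+y}2\Big|^2\le r^2-\frac14\sum_{k=1}^\infty
2^{-k}(x-y)(z_k)^2\quad\mbox{for all }\omega\in Q .
\]
Hence $x=y$. $\h$

\medskip
The last argument applies to $\ell_\infty=\ell_1^*$, so the exception in Theorem
\ref{unique} does occur.

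We turn to existence alone. Let $\omega_1$ now denote the first uncountable
ordinal. The space $Z=c_0(\omega_1,\ell_1)$ consists of the families
$z=(z(\gamma))_{\gamma<\omega_1}$ in $\ell_1$ such that, for each $\delta>0$,
only finitely many $\gamma$ satisfy $\|z(\gamma)\|_1>\delta$. Its norm is
$\|z\|_Z=\sup_\gamma\|z(\gamma)\|_1$.

Suppose that $X$ contains a complemented copy of $Z$. Identify $Z$ with this
copy, scaled so that $\|z\|\le\|z\|_Z$ on $Z$. Let $P:X\to Z$ be a bounded
projection, and write $P_\gamma x=(Px)(\gamma)$. For $g\in\ell_1$ and
$I\subset\N$, put $|g|_I=\sum_{s\in I}|g_s|$, and write $|g|_{>t}$ when
$I=\{s:s>t\}$. For a nonempty bounded set $K\subset X$, define
\[
m_\gamma(K)=\inf_{t\in\N}\ \sup_{v\in K}|P_\gamma v|_{>t}.
\]
For a symmetric set $V$ with $0\in V\subset B$, define
\[
K(V)=\{v\in X:v+V\subset B\}.
\]
This is a symmetric convex subset of $B$ containing $0$.

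The following lemma uses an exhaustion argument of the kind that Partington
\cite{par} applied to renormings of spaces of bounded functions.

\begin{Lemma}\label{stable}
There exist a symmetric set $V$ with $0\in V\subset B$, nonempty symmetric
convex sets $K_n$, distinct ordinals $\gamma_n<\omega_1$, and a number $M\ge1$
such that for every $n\ge1$,
\[
K_1+\cdots+K_n\subset K(V),\qquad
m_{\gamma_n}(K_n)>M-n^{-2},\qquad m_{\gamma_n}(K(V))\le M .
\]
\end{Lemma}
{\bf Proof: } For $\alpha<\omega_1$, let
\[
R_\alpha=\{z\in Z:\|z\|_Z\le1,\ z(\gamma)=0\mbox{ for all }\gamma<\alpha\}.
\]
Call a pair $(W,\alpha)$ \emph{admissible} if $W\subset X$ is symmetric,
$0\in W$, and $W+R_\alpha\subset B$. The pair $(\{0\},0)$ is admissible. Write
$(W,\alpha)\preceq(W',\alpha')$ if $W\subset W'$ and $\alpha\le\alpha'$. Every
increasing sequence $(W_n,\alpha_n)$ of admissible pairs has the admissible
upper bound $(\bigcup_nW_n,\sup_n\alpha_n)$. For an admissible pair, put
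\[
M(W,\alpha)=\sup\{m_\gamma(K(W+R_\beta)):\alpha\le\gamma<\beta<\omega_1\}.
\]
This number is finite and is nonincreasing with respect to $\preceq$. It is at
least $1$, because $K(W+R_{\alpha+1})$ contains every $z\in Z$ with
$\|z\|_Z\le1$ that is supported at $\alpha$.

Choose admissible pairs $\pi_1\preceq\pi_2\preceq\cdots$ with
\[
M(\pi_{n+1})\le\inf\{M(\pi):\pi\succeq\pi_n\mbox{ admissible}\}+1/n ,
\]
and let $(W_0,\alpha_0)$ be an admissible upper bound of this sequence. Put
$M=M(W_0,\alpha_0)$. Every admissible $\pi\succeq(W_0,\alpha_0)$ satisfies
$M\ge M(\pi)\ge M(\pi_{n+1})-1/n\ge M-1/n$ for all $n$. Hence $M(\pi)=M$.

Suppose that an admissible pair $(W_{n-1},\alpha_{n-1})\succeq(W_0,\alpha_0)$
has been chosen. Since its value is $M$, there are
$\alpha_{n-1}\le\gamma_n<\alpha_n<\omega_1$ such that
\[
K_n=K(W_{n-1}+R_{\alpha_n})\quad\mbox{satisfies}\quad
m_{\gamma_n}(K_n)>M-n^{-2}.
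\]
With $W_n=W_{n-1}+K_n$, the pair $(W_n,\alpha_n)$ is admissible and lies above
$(W_{n-1},\alpha_{n-1})$, so the induction continues. Finally, put
$\beta=\sup_n\alpha_n<\omega_1$ and $V=W_0+R_\beta$. Then
\[
K_1+\cdots+K_n+V=W_n+R_\beta\subset B .
\]
The ordinals $\gamma_n$ strictly increase and satisfy
$\alpha_0\le\gamma_n<\beta$. Hence $m_{\gamma_n}(K(V))\le M(W_0,\alpha_0)=M$.
$\h$

\begin{Theorem}\label{nonexist}
Let $X$ be $c_0(\omega_1,\ell_1)$, or any Banach space containing a complemented
copy of it. For every equivalent norm on $X$, some nonempty bounded set has no
smallest enclosing ball.
\end{Theorem}
{\bf Proof: } Take $V$, $K_n$, $\gamma_n$ and $M$ from Lemma \ref{stable}. Write
$K=K(V)$, $T_n=P_{\gamma_n}$ and $\eta_n=n^{-2}$. Every $K_i$ contains $0$, so
$K_n\subset K$. We construct points $x_n$ by induction, starting from $x_0=0$.

Given $x_{n-1}$, choose $t_n$ so large that
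\begin{equation}\label{upper}
|T_nv|_{>t_n}\le M+\eta_n\ \mbox{ for all }v\in K,\qquad
|T_nx_{n-1}|_{>t_n}\le\eta_n .
\end{equation}
Since $m_{\gamma_n}(K_n)>M-\eta_n$, we can successively choose vectors
$u_{n,1},\ldots,u_{n,2n}\in K_n$ and pairwise disjoint finite sets
$I_{n,1},\ldots,I_{n,2n}$ of integers larger than $t_n$ with
\[
|T_nu_{n,i}|_{I_{n,i}}>M-\eta_n .
\]
Let $I_n=\bigcup_iI_{n,i}$. By (\ref{upper}),
$|T_nu_{n,i}|_{I_n\setminus I_{n,i}}\le2\eta_n$. The triangle inequality now
gives, for all real numbers $c_i$,
\begin{equation}\label{lower}
\Big|T_n\sum_ic_iu_{n,i}\Big|_{I}\ge(M-3\eta_n)\sum_i|c_i|,
\qquad\mbox{where }I=\bigcup_{c_i\ne0}I_{n,i}.
\end{equation}
Define
\[
y_n=\frac1{2n}\sum_{i=1}^{2n}(-1)^iu_{n,i},\qquad
w_{n,k}=\frac1{2n-1}\sum_{i\ne k}u_{n,i}\ \ (1\le k\le2n),\qquad
x_n=x_{n-1}+y_n .
\]
Both $y_n$ and $w_{n,k}$ belong to $K_n$. In $w_{n,k}\pm y_n$, the coefficients
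with $i\ne k$ are positive and have sum at most $1+1/(2n)$, while the remaining
coefficient has modulus $1/(2n)$. Therefore
\begin{equation}\label{near}
y_n\pm w_{n,k}\in(1+1/n)K_n .
\end{equation}

Consider the set
\[
Q=\{x_n\pm w_{n,k}+v:\ n\ge1,\ 1\le k\le2n,\ v\in V\}.
\]
Fix $j\ge1$. If $n\le j$, then
$x_n-x_j\pm w_{n,k}\in K_n+\cdots+K_j\subset K$. If $n>j$, then (\ref{near})
gives
\[
x_n-x_j\pm w_{n,k}\in K_{j+1}+\cdots+K_n+\tfrac1nK_n\subset K+\tfrac1jB .
\]
Since $K+V\subset B$, it follows that $Q\subset x_j+(1+1/j)B$. Thus $Q$ is
bounded, and the optimal value of (\ref{SEB}) is at most $1$.

Suppose that $Q$ has a center $x$. Then $Q\subset x+B$, so by the definition of
$K$,
\[
x_n-x\pm w_{n,k}\in K\quad\mbox{for all }n\mbox{ and }k .
\]
Put $g=T_n(x_n-x)$ and $f=T_nw_{n,k}$. From (\ref{upper}), (\ref{lower}) and the
identity $|a+b|+|a-b|=2\max\{|a|,|b|\}$ for real numbers, we get
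\[
M+\eta_n\ge\tfrac12\big(|g+f|_{I_n}+|g-f|_{I_n}\big)
\ge|g|_{I_{n,k}}+|f|_{I_n\setminus I_{n,k}}
\ge|g|_{I_{n,k}}+M-3\eta_n .
\]
Hence $|g|_{I_{n,k}}\le4\eta_n$ for each $k$, and summing over $k$ gives
$|g|_{I_n}\le8/n$. Since $T_nx=T_ny_n+T_nx_{n-1}-g$, the estimates (\ref{upper})
and (\ref{lower}) yield
\[
\|P_{\gamma_n}x\|_1\ge|T_ny_n|_{I_n}-|T_nx_{n-1}|_{I_n}-|g|_{I_n}
\ge M-\frac4{n^2}-\frac8n .
\]
The ordinals $\gamma_n$ are distinct and $M\ge1$, so this contradicts
$Px\in c_0(\omega_1,\ell_1)$. $\h$

\begin{Example}{\rm The failure in Theorem \ref{nonexist} is specific to
noncompact targets. In its natural norm, $Z=c_0(\omega_1,\ell_1)$ has centers
for all compact sets; compare \cite{ves02}. Indeed, let $Q$ be compact, and let
$x(\gamma)$ be a center of $\{z(\gamma):z\in Q\}$ in the dual space $\ell_1$.
Then $\|x(\gamma)\|_1\le2\sup_{z\in Q}\|z(\gamma)\|_1$. By compactness
$x\in Z$, and $x$ is a center of $Q$.}
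\end{Example}

\section{Conclusions}

For compact targets in separable spaces, reflexivity is needed only if the ball
is prescribed. An arbitrarily small change of the ball makes the enclosing
problem well posed and the intersecting problem solvable, for all such targets
at once. For bounded targets there are isomorphic obstructions. A copy of $c_0$
in a separable space rules out existence together with uniqueness, and a
complemented copy of $c_0(\omega_1,\ell_1)$ rules out existence.

We leave two questions open, both about existence without uniqueness. Can every
separable Banach space be renormed so that all bounded sets have centers? The
space $c_0(\N,\ell_1)$ is a natural test case, since Lemma \ref{stable} uses the
uncountability of the index set. And can every Banach space, separable or not,
be renormed so that all finite sets have centers? We also note that the results
of Section 4 have been proved for symmetric bodies only.

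\end{document}
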